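\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem*{MR}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{MT}[theorem]{Main Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PM}{P_{U_M}^{E_M^\perp}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title[Bounded oblique projections in Lipschitz domains]{On uniformly bounded oblique projections onto indicator actuators in bounded Lipschitz domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An explicit feedback for nonautonomous parabolic equations uses the oblique projection onto the span of $M$ indicator actuators, along the orthogonal complement of the first $M$ Laplacian eigenfunctions. Rodrigues and Sturm showed that, on an interval, its norm can be kept bounded in $M$ with actuators of arbitrarily small total volume.

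We prove this for every bounded Lipschitz domain in $\R^d$, under Dirichlet or Neumann conditions. For any fixed $\varepsilon\in(0,1]$, all but $\lceil\varepsilon M\rceil$ actuators are disjoint congruent cubes. The others are finite unions of boxes and may overlap one another. For $d\ge2$ the number of these exceptions cannot be $o(M)$.

With pairwise disjoint finite unions of boxes we obtain the bound $O(M^{2/5})$, which is enough for stabilisation in planar Lipschitz domains.
\end{abstract}

\subjclass[2020]{93D15, 47N70, 42C15, 60B20}
\keywords{Feedback stabilisation, oblique projections, actuator placement, restricted invertibility, random matrices}
\maketitle

\section{Introduction}

Kunisch and Rodrigues \cite{KR} introduced an explicit stabilising feedback for equations of the form
\begin{equation}\label{sys}
\partial_ty-\nu\Delta y+ay=\sum_{j=1}^Mu_j1_{\omega_j}\quad\text{in }\Omega\times(0,\infty),
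\end{equation}
with homogeneous Dirichlet or Neumann conditions. Here $\nu>0$, the coefficient $a(x,t)$ is bounded, the $u_j(t)$ are scalar controls, and the sets $\omega_j\subset\Omega$ define the actuators. Let $U_M=\spn\{1_{\omega_1},\dots,1_{\omega_M}\}$, and let $E_M$ be spanned by the first $M$ eigenfunctions of $-\Delta$. The feedback takes the right-hand side of \eqref{sys} to be
\begin{equation}\label{feed}
\PM(-\nu\Delta y+ay-\lambda y),\qquad\lambda>0,
\end{equation}
where $\PM$ projects onto $U_M$ along $E_M^\perp$. It stabilises the equation for large $M$ if the actuators can be chosen, for each $M$, so that
\begin{equation}\label{goal}
L^2(\Omega)=U_M\oplus E_M^\perp\qquad\text{and}\qquad\sup_M\|\PM\|<\infty.
\end{equation}
The difficulty is that only $M$ indicator functions are available to detect an $M$-dimensional space, and that they should cover only a prescribed fraction $r$ of $\Omega$.

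Rodrigues and Sturm \cite{RS} proved \eqref{goal} when $\Omega$ is an interval. They use equally spaced intervals of equal length and compute the norm exactly; it tends to $\sqrt r\,\pi/(2\sin(r\pi/2))$. Cartesian products carry this over to rectangles, provided that the first eigenfunctions are replaced by a product family of eigenfunctions \cite[Sect.~4.8]{KR}. For nonrectangular domains, Rodrigues \cite[Sect.~2.2]{R} poses as an open question whether indicator actuators of small total volume can satisfy even the weaker condition \eqref{crit} below. We obtain \eqref{goal} itself.

\begin{MR}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, with Dirichlet or Neumann conditions, and let $r\in(0,1)$ and $\varepsilon\in(0,1]$. For every $M\ge1$ there are finite unions of boxes $\omega_1,\dots,\omega_M\subset\Omega$, whose union has volume at most $r\vol(\Omega)$, such that $L^2(\Omega)=U_M\oplus E_M^\perp$ and
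\[
\|\PM\|\le\frac{C(\Omega)}{\varepsilon\sqrt r}.
\]
All but $\lceil\varepsilon M\rceil$ of the sets are congruent cubes, each disjoint from all the other sets.
\end{MR}

The exceptional sets may be disconnected and may overlap one another. On an interval \cite{RS} needs none of them, but this is special to dimension one. We show that for $d\ge2$ the norms are unbounded, in every Lipschitz domain, if all but $o(M)$ actuators are disjoint translates of a cube. In the unit cube of dimension $d\ge5$, for a suitable eigenbasis, no pairwise disjoint sets of any shape satisfy \eqref{goal}. Nevertheless, pairwise disjoint actuators can always achieve the growth $O(M^{2/5})$, and in the plane this suffices for stabilisation.

Later works avoid \eqref{goal} by changing the feedback, using auxiliary functions adapted to the actuators in place of eigenfunctions; see \cite{AHR,KRW,RSe}. Our results concern the original projection, for which we know of no earlier uniform bound in general domains.

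The proof uses no formula for the eigenfunctions. The cubes are selected by the restricted invertibility principle of Bourgain and Tzafriri \cite{BT}, in the form due to Spielman and Srivastava \cite{SS}. That principle degenerates before the full dimension $M$ is reached. To handle the remaining subspace, we truncate a random orthonormal basis of it, make the truncated functions nonnegative by a rank-one correction, and use them as local densities of sets. The truncation step is related to the search for uniformly bounded orthonormal systems, for which see \cite{MO,DR,Hol}. Replacing sets by densities is a standard device in shape optimisation.

Sect.~\ref{S:main} states the results, and Sect.~\ref{S:basic} collects preliminaries. The actuators are constructed in Sect.~\ref{S:constr}. The two obstructions are proved in Sect.~\ref{S:obs}. Sect.~\ref{S:rem} discusses constants, and the Appendix proves the truncation estimate.

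\medskip\noindent{\em Notation.}
We write $(\cdot,\cdot)$ for the $L^2$ scalar product, $\|\cdot\|$ for the $L^2$ norm and for operator norms, and $|\cdot|$ for the Euclidean norm. The orthogonal projection onto $F$ is $P_F$, and $\overline1_\omega=\vol(\omega)^{-1/2}1_\omega$. The unit ball of $\R^d$ is $B$. Unless stated otherwise, the constants $c,C>0$ depend only on $\Omega$.

\section{Main results}\label{S:main}

Throughout, $\Omega\subset\R^d$ is a bounded connected Lipschitz domain. We fix Dirichlet or Neumann conditions and a real orthonormal eigenbasis $(e_i)$ of $-\Delta$, with eigenvalues $\alpha_1\le\alpha_2\le\dots$. Thus $E_M=\spn\{e_1,\dots,e_M\}$. We set $\|\PM\|=\infty$ if the direct sum in \eqref{goal} fails, so every upper bound below includes the direct sum.

Let $r\in(0,1)$ and $1\le n\le M$. We call $\omega_1,\dots,\omega_M\subset\Omega$ an \emph{$(r,n)$-family} if
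\begin{itemize}
\item each $\omega_j$ is a finite union of open boxes, and $\vol(\bigcup_j\omega_j)\le r\vol(\Omega)$;
\item $\omega_1,\dots,\omega_{M-n}$ are translates of one cube, and each of them is disjoint from the other $M-1$ sets.
\end{itemize}

\begin{MT}\label{MT1}
For all $r\in(0,1)$ and $1\le n\le M$ there is an $(r,n)$-family with
\[
\|\PM\|\le\frac{C}{\sqrt r}\,\frac Mn.
\]
\end{MT}

The Main Result is the case $n=\lceil\varepsilon M\rceil$. The order $r^{-1/2}$ is optimal, by Proposition~\ref{P:const}.

\begin{MT}\label{MT2}
For all $r\in(0,1)$ and $M\ge1$ there is an $(r,\lceil M^{3/5}\rceil)$-family of pairwise disjoint sets with
\[
\|\PM\|\le\frac{C}{\sqrt r}\,M^{2/5}.
\]
\end{MT}

The next two results explain the exceptional sets in Main Theorem~\ref{MT1}.

\begin{MT}\label{MT3}
Let $d\ge2$. For infinitely many $M$, let $M$ measurable subsets of $\Omega$ be given. Suppose that $M-o(M)$ of them are pairwise disjoint translates of one set, which may depend on $M$ and has diameter $O(M^{-1/d})$. Then $\|\PM\|\to\infty$.
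\end{MT}

For cubes, the condition on the diameter follows from disjointness.

\begin{MT}\label{MT4}
Let $\Omega=(0,1)^d$ with $d\ge5$. There are an orthonormal eigenbasis and integers $M_i\to\infty$ such that, for $M=M_i$, every family of $M$ pairwise disjoint measurable sets has $\|\PM\|>i$.
\end{MT}

We turn to stabilisation. Apply the criterion of \cite{KR}, as restated in \cite[(1.2)--(1.5)]{R}, with diffusion operator $1-\nu\Delta$ and reaction $a-1$. It shows that the feedback \eqref{feed} makes \eqref{sys} exponentially stable in $L^2(\Omega)$ whenever
\begin{equation}\label{crit}
1+\nu\alpha_{M+1}>\bigl(6+4\|\PM\|^2\bigr)(1+\|a\|_{L^\infty})^2 .
\end{equation}
Weyl's law gives $\alpha_{M+1}\ge cM^{2/d}$. Inserting Main Theorems~\ref{MT1} and~\ref{MT2} yields the following.

\begin{corollary}
Let $\nu,\lambda>0$, $r\in(0,1)$ and $a\in L^\infty(\Omega\times(0,\infty))$, and put $\Theta=(1+\|a\|_{L^\infty})/\sqrt{\nu r}$. The feedback \eqref{feed} is exponentially stabilising
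\begin{enumerate}
\item[(a)] with the actuators of Main Theorem~\ref{MT1}, if $C\Theta M^{1-1/d}\le n\le M$;
\item[(b)] with the disjoint actuators of Main Theorem~\ref{MT2}, if $d=2$ and $M\ge C\Theta^{10}$.
\end{enumerate}
\end{corollary}

\begin{remark}
This answers the question of \cite[Sect.~2.2]{R} for Lipschitz domains, and does so with disjoint actuators in the plane. The Main Result also supplies the boundedness hypothesis of the semilinear stabilisation theorem \cite[Thm.~1.3]{R}.
\end{remark}

\section{Basic properties of oblique projections and eigenfunctions}\label{S:basic}

The first lemma is a coordinate-free form of the norm formula in \cite[Sect.~3]{RS}.

\begin{lemma}\label{L:angle}
Let $U,E$ be subspaces of a Hilbert space $H$, with $\dim U\le\dim E<\infty$, and let $s=\min\{\|P_Uf\|:f\in E,\ \|f\|=1\}$. Then $H=U\oplus E^\perp$ if and only if $s>0$. In that case $\dim U=\dim E$ and
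\[
\|P_U^{E^\perp}\|^{-1}=s=\min\{\|P_Eu\|:u\in U,\ \|u\|=1\}.
\]
\end{lemma}

\begin{proof}
The direct sum holds exactly when $P_E|_U\colon U\to E$ is bijective. The adjoint of this map is $P_U|_E$, which is bijective exactly when $s>0$, because $\dim U\le\dim E$. Both maps then have smallest singular value $s$, and $P_U^{E^\perp}=(P_E|_U)^{-1}P_E$.
\end{proof}

A dilation preserves eigenspaces, indicator functions, relative volumes and the number $s$. We therefore assume from now on that $\vol(\Omega)=1$.

For a finite-dimensional function space $F$ with orthonormal basis $(\varphi_j)$, put
\[
K_F(x)=\sum_j\varphi_j(x)^2=\max\{f(x)^2:f\in F,\ \|f\|=1\}.
\]
We use three classical facts, valid for both boundary conditions:
\begin{gather}
M\alpha_M^{-d/2}\to\delta_d:=(2\pi)^{-d}\vol(B),\label{weyl}\\
K_{E_M}\le CM\quad\text{on }\Omega,\label{nik}\\
\int_{\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\le t\}}f^2\le Ct\,\|f\|\,\|f\|_{H^1}\qquad(t>0,\ f\in H^1(\Omega)).\label{strip}
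\end{gather}
The first is Weyl's law; see \cite{NS}. The second follows from the heat kernel bound $\sum_ie^{-t\alpha_i}e_i(x)^2\le Ct^{-d/2}$ for $0<t\le1$ \cite[Ch.~2]{Dav}, with $t=(1+\alpha_M)^{-1}$. The third follows from the one-dimensional inequality $\sup g^2\le C\|g\|\|g\|_{H^1}$ on vertical segments in Lipschitz charts. By \eqref{weyl}, we also have $\|f\|_{H^1}\le CM^{1/d}\|f\|$ on $E_M$.

\section{Construction of the actuators}\label{S:constr}

Main Theorem~\ref{MT1} is part (a) of the next theorem. Main Theorem~\ref{MT2} is part (b) with $n=\lceil M^{3/5}\rceil$.

\begin{theorem}\label{T:constr}
Let $r\in(0,1)$ and $1\le n\le M$.
\begin{enumerate}
\item[(a)] There is an $(r,n)$-family with $\|\PM\|\le Cr^{-1/2}M/n$.
\item[(b)] There is an $(r,n)$-family of pairwise disjoint sets with
\[
\|\PM\|\le Cr^{-1/2}\bigl(M/n+(nM)^{1/4}\bigr).
\]
\end{enumerate}
\end{theorem}

We prepare the proof in three steps.

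\subsection{The cubes}
We need the following case of the theorem of Spielman and Srivastava \cite{SS}. If $z_1,\dots,z_N\in\R^M$ satisfy $\sum_iz_iz_i^\top=I$ and $0<k<M$, then there is a set $\mathcal J$ of $k$ indices with
\begin{equation}\label{RI}
\Bigl|\sum_{i\in\mathcal J}v_iz_i\Bigr|\ge\Bigl(1-\sqrt{k/M}\Bigr)\sqrt{M/N}\,|v|\qquad\text{for all }v\in\R^{\mathcal J}.
\end{equation}

\begin{lemma}\label{L:cubes}
There are disjoint translates $Q_1,\dots,Q_{M-n}\subset\Omega$ of an open cube, of total volume at most $r/2$, with the following property. Put
\[
U'=\spn\{1_{Q_j}\},\quad E''=E_M\cap(U')^\perp,\quad E'=E_M\cap(E'')^\perp,\quad D=\Omega\setminus\textstyle\bigcup_j\overline{Q_j}.
\]
Then $\dim E''=n$, and
\begin{align}
\|P_{U'}f\|&\ge c\sqrt r\,\tfrac nM\|f\|&&\text{for }f\in E',\label{cube1}\\
\|f\|_{L^2(D)}&\ge\tfrac12\|f\|&&\text{for }f\in E''.\label{cube2}
\end{align}
\end{lemma}

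\begin{proof}
The case $n=M$ is trivial, so let $n<M$. Take the cubic grid of side $h$, where $h^d=r_0r/M$ and $r_0\in(0,\frac12]$ is fixed below. Let $\mathcal Q$ be the set of open grid cubes contained in $\Omega$; it has $N\le h^{-d}$ elements. Let $\Pi$ be the orthogonal projection onto the span of their indicators.

Almost every point of $\Omega$ outside these cubes lies within $\sqrt d\,h$ of $\partial\Omega$. Poincar\'e's inequality in each cube and \eqref{strip} give, for $f\in E_M$,
\begin{equation}\label{approx}
\|f-\Pi f\|^2\le C\bigl(h^2M^{2/d}+hM^{1/d}\bigr)\|f\|^2\le\tfrac14\|f\|^2,
\end{equation}
once $r_0=r_0(\Omega)$ is small enough.

Put $w_Q=P_{E_M}\overline1_Q$. On $E_M$, the operator $\mathcal S=\sum_{Q\in\mathcal Q}w_Q\otimes w_Q=P_{E_M}\Pi$ satisfies $\mathcal S\ge\frac34I$. Apply \eqref{RI} to the vectors $\mathcal S^{-1/2}w_Q$, with $k=M-n$. We have $1-\sqrt{k/M}\ge n/(2M)$ and $M/N\ge r_0r$. So we obtain cubes $Q_1,\dots,Q_k$, of total volume at most $r_0r$, with
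\[
\Bigl\|\sum_jv_jw_{Q_j}\Bigr\|\ge c\sqrt r\,\tfrac nM|v|.
\]
The map $v\mapsto\sum_jv_jw_{Q_j}$ is thus a bijection from $\R^k$ onto $E'$, and $\dim E''=n$. Its adjoint $f\mapsto((f,\overline1_{Q_j}))_j$ has the same lower bound on $E'$, which is \eqref{cube1}. If $f\in E''$, then $f=f-\Pi f$ on every $Q_j$, so \eqref{approx} gives \eqref{cube2}.
\end{proof}

\subsection{Nonnegative profiles}
In this subsection $D\subset\R^d$ is open and $F\subset L^2(D)$ is an arbitrary $n$-dimensional subspace. Put $\sigma=(K_F/n)^{1/2}$, so that $\|\sigma\|=1$. The following is proved in the Appendix.

\begin{proposition}\label{P:trunc}
There are an orthonormal basis $\varphi_1,\dots,\varphi_n$ of $F$ and functions $g_1,\dots,g_n\in L^2(D)$ with
\[
|g_j|\le T\sigma\qquad\text{and}\qquad\Bigl\|\sum_jv_j(\varphi_j-g_j)\Bigr\|\le\tfrac12|v|\quad\text{for all }v\in\R^n.
\]
Here $T$ is an absolute constant, and $T=8$ is admissible for $n\ge n_0$, with $n_0$ absolute.
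\end{proposition}

Adding a common function to the $g_j$ makes them nonnegative, but may make their projections onto $F$ linearly dependent. The next lemma chooses this function so that a uniform lower bound survives.

\begin{lemma}\label{L:prof}
There are functions $0\le p_j\le4T\sigma$, $1\le j\le n$, such that every combination $u=\sum_jv_jp_j$ satisfies
\[
|v|\le38\|P_Fu\|\qquad\text{and}\qquad\|u\|\le75\|P_Fu\|.
\]
\end{lemma}

\begin{proof}
Let $\mathcal Gv=\sum_jv_jg_j$. By Proposition~\ref{P:trunc}, $\|\mathcal G\|\le\frac32$, and the singular values of $P_F\mathcal G$ lie in $[\frac12,\frac32]$. Define $g_j^*\in F$ by $(g_i,g_j^*)=\delta_{ij}$. The map $v\mapsto\sum_jv_jg_j^*$ has singular values in $[\frac23,2]$. Hence $\sum_j(g_j^*)^2\ge\frac49n\sigma^2$ pointwise. For independent random signs $\epsilon_j$, Khintchine's inequality gives
\[
\EE\int_D\sigma\Bigl|\sum_j\epsilon_jg_j^*\Bigr|\ge\frac1{\sqrt3}\cdot\frac23\sqrt n\int_D\sigma^2\ge\frac{\sqrt n}3.
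\]
Fix signs attaining this bound, and replace $(g_j,g_j^*)$ by $(\epsilon_jg_j,\epsilon_jg_j^*)$. After reversing all signs if necessary, $g^*=\sum_jg_j^*$ satisfies
\[
(\sigma,|g^*|)\ge\sqrt n/3,\qquad(\sigma,g^*)\ge0,\qquad\|g^*\|\le2\sqrt n.
\]
Set $p_0=T\sigma(2+\operatorname{sign}g^*)$ and $p_j=p_0+g_j$. Then $0\le p_j\le4T\sigma$, $\|p_0\|\le3T$, and $(p_0,g^*)\ge T\sqrt n/3$.

With $t=\sum_jv_j$ we have $u=tp_0+\mathcal Gv$, and
\[
(P_Fu,g^*)=(u,g^*)=t\bigl((p_0,g^*)+1\bigr).
\]
It follows that $|t|\le6\|P_Fu\|/T$, and so $\|tp_0\|\le18\|P_Fu\|$. Therefore $\frac12|v|\le\|P_F\mathcal Gv\|\le19\|P_Fu\|$. Finally, $\|u\|\le\|tp_0\|+\frac32|v|\le75\|P_Fu\|$.
\end{proof}

\subsection{From profiles to sets}

\begin{lemma}\label{L:sets}
Let $D$ be bounded and open, let $\rho\in(0,1)$, and let $q_1,\dots,q_n\colon D\to[0,1]$ be measurable. For each of the two alternatives below there are finite unions of open boxes $A_1^\ell,\dots,A_n^\ell\subset D$, with $\vol(\bigcup_jA_j^\ell)\le\rho\vol(D)$, such that as $\ell\to\infty$:
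\begin{enumerate}
\item[(a)] $1_{A_j^\ell}\rightharpoonup\rho q_j$ in $L^2(D)$, and $\vol(A_i^\ell\cap A_j^\ell)\to\rho\int_Dq_iq_j$ for $i\ne j$;
\item[(b)] $1_{A_j^\ell}\rightharpoonup\rho q_j/n$ in $L^2(D)$, and $A_1^\ell,\dots,A_n^\ell$ are pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a dyadic cube of side $2^{-\ell}$ contained in $D$, and let $\bar q_j$ be the mean of $q_j$ on it. We cut disjoint parallel slabs from the cube. For (a), take one slab for each nonempty $I\subset\{1,\dots,n\}$, of relative volume
\[
\rho\prod_{j\in I}\bar q_j\prod_{j\notin I}(1-\bar q_j),
\]
and put it into $A_j^\ell$ for every $j\in I$. In this cube, $A_j^\ell$ then has relative volume $\rho\bar q_j$, and $A_i^\ell\cap A_j^\ell$ has relative volume $\rho\bar q_i\bar q_j$. For (b), give $A_j^\ell$ one slab of relative volume $\rho\bar q_j/n$.

Do this in all such cubes. The step functions $\bar q_j$ converge to $q_j$ in $L^2(D)$, which gives the limits of the volumes. The weak limits follow by testing against uniformly continuous functions.
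\end{proof}

\subsection{Proof of Theorem~\ref{T:constr}}
Take the cubes of Lemma~\ref{L:cubes}, and let $F=\{f|_D:f\in E''\}$. By \eqref{cube2} and \eqref{nik}, $\dim F=n$ and $K_F\le4K_{E_M}\le CM$. The profiles of Lemma~\ref{L:prof} therefore satisfy
\[
0\le p_j\le b:=C\sqrt{M/n},\qquad\int_Dp_j\le4T.
\]
Apply Lemma~\ref{L:sets} with $q_j=p_j/b$ and $\rho=r/2$, using the alternative with the same letter as the part being proved. The cubes and the sets $A_j^\ell$ form an $(r,n)$-family, pairwise disjoint in case (b). Let $U_M$ be the span of their indicators. Functions on $D$ are extended by zero.

For $z\in F$, Lemma~\ref{L:prof} gives a unique $u=\sum_jv_jp_j$ with $P_Fu=z$. It satisfies $|v|\le38\|z\|$ and $\|u\|\le75\|z\|$. We approximate $u$ weakly by an element $u^\ell$ of $U_M$.

In case (a), put $u^\ell=(b/\rho)\sum_jv_j1_{A_j^\ell}$. Then $u^\ell\rightharpoonup u$, and
\[
\lim_\ell\|u^\ell\|^2=\frac1\rho\Bigl(\|u\|^2+\sum_jv_j^2\int_D(bp_j-p_j^2)\Bigr)\le\frac Cr\sqrt{M/n}\,\|z\|^2.
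\]
In case (b), put $u^\ell=(nb/\rho)\sum_jv_j1_{A_j^\ell}$. Then $u^\ell\rightharpoonup u$, and
\[
\lim_\ell\|u^\ell\|^2=\frac{nb}\rho\sum_jv_j^2\int_Dp_j\le\frac Cr\sqrt{nM}\,\|z\|^2.
\]
Both $u$ and $u^\ell$ depend linearly on $z$, and $F$ and $E_M$ are finite-dimensional. So we can fix one $\ell$ such that, for all $z\in F$ and $f\in E_M$,
\[
\|u^\ell\|\le\Gamma\|z\|,\qquad|(u-u^\ell,f)|\le\tfrac14\|z\|\|f\|.
\]
Here $\Gamma=Cr^{-1/2}(M/n)^{1/4}$ in case (a), and $\Gamma=Cr^{-1/2}(nM)^{1/4}$ in case (b).

Now let $f\in E_M$ have norm one, and put $\eta=\|P_{U_M}f\|$. Write $f=f'+f''$ with $f'\in E'$ and $f''\in E''$. Since $P_{U'}f'=P_{U'}f$ and $U'\subset U_M$, inequality \eqref{cube1} gives
\[
\|f'\|\le Cr^{-1/2}(M/n)\,\eta.
\]
Take $z=f''|_D$. Then
\[
\|z\|^2=(u,f'')=(u^\ell,f)+(u-u^\ell,f)-(u,f')\le\|z\|\bigl(\Gamma\eta+\tfrac14+75\|f'\|\bigr).
\]
By \eqref{cube2},
\[
1\le\|f'\|+2\|z\|\le151\|f'\|+2\Gamma\eta+\tfrac12.
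\]
Thus $1\le C(r^{-1/2}M/n+\Gamma)\eta$, and Lemma~\ref{L:angle} gives both parts.\qed

\section{Obstructions for disjoint actuators}\label{S:obs}

\subsection{Proof of Main Theorem~\ref{MT3}}
The obstruction comes from two recent theorems on exponential systems.
\begin{enumerate}
\item[(E1)] For $d\ge2$, the space $L^2(B)$ has no Riesz basis of exponentials (Wan \cite[Thm.~1.1]{W} and, independently, Ortega-Cerd\`a \cite[Thm.~1.1]{OC}).
\item[(E2)] If $\{e^{ic\cdot\xi}\}_{c\in\Lambda}$ is a Riesz sequence in $L^2(B)$, then the upper Beurling density of $\Lambda$ is at most $\delta_d$ (Landau \cite{L}). If equality holds, then $L^2(B)$ has a Riesz basis of exponentials (Enstad and van Velthoven \cite[Thm.~1.1(ii)]{EV}).
\end{enumerate}
We reach them by a scaling limit. Huang \cite{H} uses such limits to transfer (E1) to polynomial spaces.

Suppose that $\|\PM\|\le1/s$ along a subsequence, with $s>0$. Dilate $\Omega$ to $\Omega_M=\sqrt{\alpha_M}\,\Omega$, keeping the notation $E_M$. The first $M$ eigenvalues are now at most $1$, and $K_{E_M}\le C$. Write the translates as $c+\omega^M$, $c\in\mathcal C_M$, where $0\in\omega^M\subset R_0B$ and $R_0$ is independent of $M$. By \eqref{weyl}, $\#\mathcal C_M/\vol(\Omega_M)\to\delta_d$. With $\chi_M=\overline1_{\omega^M}$, Lemma~\ref{L:angle} gives
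\begin{equation}\label{low}
s|v|\le\Bigl\|P_{E_M}\sum_{c\in\mathcal C_M}v_c\,\chi_M(\cdot-c)\Bigr\|
\end{equation}
for real coefficients, and hence for complex ones.

A single term in \eqref{low} gives $s^2\le\int_{c+\omega^M}K_{E_M}\le C\vol(\omega^M)$. By disjointness, only $o(M)$ points of $\mathcal C_M$ lie within $\alpha_M^{1/4}$ of $\partial\Omega_M$. We discard them.

Fix a large integer $R$, and tile $\R^d$ by cubes of side $R$. For large $M$, the tiles containing a remaining point lie in $\Omega_M$. So one of them contains at least $m_R=\lceil\delta_dR^d\rceil-1$ such points. Translate so that this tile is $[0,R)^d$. Every fixed ball then lies in $\Omega_M$ for large $M$. Along a subsequence, $m_R$ of the points converge, $c_j^M\to c_j$, and $\chi_M\rightharpoonup\chi$ in $L^2(R_0B)$. For fixed $v$,
\[
u_M:=\sum_jv_j\chi_M(\cdot-c_j^M)\rightharpoonup u:=\sum_jv_j\chi(\cdot-c_j),
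\]
with all supports in one ball. The unit ball of $E_M$ is uniformly bounded in $H^1$, so Rellich's theorem gives $\|P_{E_M}(u_M-u)\|\to0$.

Let $L_M$ be the operator on $L^2(\R^d)$ equal to $-\Delta$, with the given boundary conditions, on $L^2(\Omega_M)$, and to zero on its orthogonal complement. For $w\in C_c^\infty(\R^d)$ and large $M$ we have $(1+L_M)^{-1}(1-\Delta)w=w$. The functions $(1-\Delta)w$ are dense, so $L_M\to-\Delta$ in the strong resolvent sense. The spectral measures of $u$ therefore converge weakly. Evaluating them on the closed set $[0,1]$ gives
\[
s^2|v|^2\le\limsup_M\|P_{E_M}u\|^2\le(2\pi)^{-d}\int_B|\widehat u(\xi)|^2\,d\xi.
\]
Since $|\widehat\chi|^2\le\vol(R_0B)$, we conclude that
\[
\int_B\Bigl|\sum_{j=1}^{m_R}v_je^{ic_j\cdot\xi}\Bigr|^2d\xi\ge\gamma|v|^2,
\]
with $\gamma>0$ independent of $R$. In particular, $\Lambda_R=\{c_j\}\subset[0,R]^d$ has $m_R$ elements.

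This inequality is invariant under translations of $\Lambda_R$. By the Riemann--Lebesgue lemma, we can translate the sets $\Lambda_R$ successively so far apart that the scalar products between exponentials from different sets have absolute sum below $\gamma/2$. Their union $\Lambda$ has lower Riesz bound $\gamma/2$. Two-term sums show that $\Lambda$ is uniformly separated, so the upper Riesz bound holds as well. The upper density of $\Lambda$ is at least $\lim m_R/R^d=\delta_d$. This contradicts (E1) and (E2).\qed

\subsection{Proof of Main Theorem~\ref{MT4}}
The eigenvalues of the unit cube are integer multiples of $\pi^2$. By \eqref{weyl}, for infinitely many $m$ the eigenspace $V$ of $\pi^2m$ has dimension at least $cm^{d/2-1}$. For such $m$, let $F$ be the sum of the lower eigenspaces, and put
\[
H=F\oplus V,\qquad k=\lfloor\tfrac12\dim V\rfloor,\qquad M=\dim F+k.
\]
For large $m$ we have $k\ge cM^{1-2/d}$ and $\dim H\le3M$. Let $\zeta_x\in H$ represent evaluation at $x$. The trigonometric basis shows that $\|\zeta_x\|^2\le CM$ and $\|\zeta_x-\zeta_y\|\le CM|x-y|$.

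Fix $s\in(0,1]$. We claim that, for large $m$ as above, there is a $k$-dimensional $W\subset V$ such that no $M$ disjoint sets give $\|P_{U_M}^{(F\oplus W)^\perp}\|\le1/s$. The theorem follows by taking $s=1/i$, increasing integers $m_i$, and bases of the corresponding spaces $V$ that begin with a basis of $W$. Below, $C_s$ depends only on $s$ and $d$.

\emph{Reduction to finitely many operators.} We use Maurey's empirical method. Suppose that disjoint sets $\omega_j$ give a norm at most $1/s$ for some $W$. Then $Av=\sum_jv_jP_H\overline1_{\omega_j}$ satisfies
\[
\|A\|\le1,\qquad\|P_{F\oplus W}Av\|\ge s|v|.
\]
In particular, $\vol(\omega_j)\ge s^2/(CM)$. Let $x$ be uniform in $\Omega$. Define a random operator by $Xv=\vol(\omega_j)^{-1/2}v_j\zeta_x$ if $x\in\omega_j$, and $X=0$ if $x$ lies in none of the sets. Then $\EE X=A$. Since $\int_\Omega\zeta_x\otimes\zeta_x\,dx=I_H$, each of $\|X\|$, $\|\EE XX^*\|$ and $\|\EE X^*X\|$ is at most $L:=C_sM$.

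By the matrix Bernstein inequality \cite[Cor.~6.2.1]{Tr}, the mean of $N$ independent copies of $X$ has expected distance from $A$ at most
\[
\sqrt{2L\log(4M)/N}+2L\log(4M)/(3N).
\]
So some mean of $N=\lceil C_sM\log M\rceil$ values of $X$ is within $s/4$ of $A$. In each summand, round the coordinates of $x$ and the weight $\vol(\omega_j)^{-1/2}\le C_s\sqrt M$ to multiples of $M^{-3}$. This changes the mean by at most $C_sM^{-3/2}$, and leaves only polynomially many possible summands.

Thus $A$ is within $s/2$ of an operator $\widetilde A$ from a list of at most $\exp(C_sM\log^2M)$ operators. The list does not depend on $W$ or on the sets. We have
\[
\|P_{F\oplus W}\widetilde Av\|\ge\tfrac s2|v|\ge\tfrac s3\|\widetilde Av\|,
\]
so $\widetilde A$ is injective. The range of any injective operator in the list meets $V$ in dimension at least $k$. For each such operator, fix in advance a $k$-dimensional subspace $Z$ of that intersection. For the one belonging to $\widetilde A$ we get $\|P_Wz\|\ge\frac s3\|z\|$ on $Z$. By Lemma~\ref{L:angle},
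\begin{equation}\label{bad}
\|P_Zw\|\ge\tfrac s3\|w\|\qquad\text{for all }w\in W.
\end{equation}

\emph{Choice of $W$.} Let $W$ be the range of a standard Gaussian operator $G\colon\R^k\to V$. Since $\dim V\ge2k$, with probability tending to one we have $\|Gv\|\ge\frac14\sqrt k\,|v|$ for all $v$ \cite[Thm.~II.13]{DS}. On that event, \eqref{bad} implies
\[
S:=(P_ZG)^*P_ZG\ge\tau I,\qquad\tau=s^2k/144.
\]
For fixed $Z$, the operator $P_ZG$ is a standard Gaussian $k\times k$ matrix. So $S$ has the Wishart density, proportional to $(\det S)^{-1/2}e^{-\operatorname{tr}S/2}$ on positive definite matrices. The substitution $S=S'+\tau I$ shows that $S\ge\tau I$ has probability at most $e^{-k\tau/2}=e^{-s^2k^2/288}$.

For $d\ge5$ we have $k^2\ge cM^{6/5}$, which dominates $M\log^2M$. By the union bound, some $W$ violates \eqref{bad} for every $Z$ in the list. This proves the claim.\qed

\section{Additional remarks on the size of the projection}\label{S:rem}

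If no actuator is required to be a cube, the constant can be made explicit. Recall that $\vol(\Omega)=1$, and put $\kappa_M=\sup_\Omega K_{E_M}/M$. By \eqref{nik}, $1\le\kappa_M\le C$.

\begin{proposition}\label{P:const}
Any $M$ actuators supported in a common set of volume at most $r$ satisfy $\|\PM\|\ge(\kappa_Mr)^{-1/2}$. For all sufficiently large $M$ and all $r\in(0,1)$, there is an $(r,M)$-family with $\|\PM\|\le19(\kappa_M/r)^{1/2}$.
\end{proposition}

\begin{proof}
If $O$ is the common set, Lemma~\ref{L:angle} gives
\[
M\|\PM\|^{-2}\le\sum_{i\le M}\|P_{U_M}e_i\|^2\le\int_OK_{E_M}\le\kappa_MrM.
\]

For the upper bound, note that $\beta_M:=\|P_{E_M}1\|\to1$. Apply Proposition~\ref{P:trunc}, with $T=8$, to the $(M-1)$-dimensional space $F=E_M\cap1^\perp$. Then $|g_j|\le b:=8(\kappa_MM/(M-1))^{1/2}$. Use Lemma~\ref{L:sets}(a) with $D=\Omega$, $\rho=r$, and the $M$ functions $q_0=1$ and $q_j=\frac12(1+g_j/b)$.

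As $\ell\to\infty$, we have $1_{A_0^\ell}\rightharpoonup r$. The functions $s_j=2\cdot1_{A_j^\ell}-1_{A_0^\ell}\in U_M$ satisfy
\[
s_j\rightharpoonup rg_j/b,\qquad\|s_j\|^2\to r,\qquad(s_i,s_j)\to r(g_i,g_j)/b^2\quad(i\ne j).
\]
Their limiting Gram matrix thus has norm at most $r(1+\frac9{4b^2})$. For a unit vector $f\in E_M$ put $\eta=r^{-1/2}\|P_{U_M}f\|$. Uniformly in $f$,
\[
|(f,1)|\le\eta+o(1),\qquad\|P_Ff\|-\tfrac12\le\Bigl(\sum_j(f,g_j)^2\Bigr)^{1/2}\le\sqrt{b^2+\tfrac94}\,\eta+o(1).
\]
Since $1\le\|P_Ff\|+|(f,1)|/\beta_M$, we get $\frac12\le(\beta_M^{-1}+\sqrt{b^2+9/4})\,\eta+o(1)$. It remains to note that $2(1+\sqrt{64+9/4})<19$.
\end{proof}

\begin{remark}
For planar Dirichlet problems, comparison with the free heat kernel at $t=1/\alpha_M$ gives $K_{E_M}\le e\alpha_M/(4\pi)$. Hence $\limsup\kappa_M\le e$, and the upper bound is at most $32/\sqrt r$ for large $M$, whatever the shape of the Lipschitz domain.
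\end{remark}

\begin{remark}
Unlike the placements in \cite{RS}, ours are not given by closed formulas, and the exceptional sets may have very many components. We do not know whether the exponent $2/5$ is optimal, nor whether disjoint actuators can always satisfy \eqref{crit} when $d\ge3$.
\end{remark}

\appendix
\section{Proof of Proposition~\ref{P:trunc}}

We adapt the rotation argument of Maurey and Pisier \cite{P} to the orthogonal group. We also use the following inequality of Bandeira, Boedihardjo and van Handel \cite[Cor.~2.2, Lem.~2.5 and Rem.~2.6]{BBH}. Let $X$ be a centred Gaussian matrix with both dimensions at most $N$, where $N\ge2$. Suppose that $\|\EE X^*X\|\le\varsigma^2$, that $\|\EE XX^*\|\le\varsigma^2$, and that the covariance matrix of its entries has norm at most $1$. Then, with an absolute constant $C$,
\begin{equation}\label{bbh}
\EE\|X\|\le2\varsigma+C\varsigma^{1/2}(\log N)^{3/4}.
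\end{equation}

For $n<n_0$ we may take $g_j=\varphi_j$ and $T=\sqrt{n_0}$. So let $n$ be large. Dividing all functions by $\sigma$ and using the probability measure $d\mu=\sigma^2dx$ on $\{\sigma>0\}$ preserves scalar products. We may therefore work in $L^2(\mu)$, assume $K_F\equiv n$, and look for $g_j$ with $|g_j|\le8$.

Let $\psi$ be the odd $C^1$ function with $\psi'(t)=\min\{|t|/16,1\}$. Then $|t-\psi(t)|\le8$ and $|\psi(t)|\le t^2/32$. Let $\varphi_1,\dots,\varphi_n$ be a Haar distributed orthonormal basis of $F$, and put $g_j=\varphi_j-\psi(\varphi_j)$. For a finite sequence of functions, write $[z_j]$ for the operator $v\mapsto\sum_jv_jz_j$. It suffices to prove
\begin{equation}\label{aim}
\EE\bigl\|[\psi(\varphi_j)]_{j\le n}\bigr\|<\tfrac12.
\end{equation}
Let $m=2\lfloor n/2\rfloor$ and $\varphi=(\varphi_1,\dots,\varphi_m)^\top$. For an $m\times m$ matrix $Y$, define
\[
L_\varphi(Y)=\bigl[\psi'(\varphi_j)(Y\varphi)_j\bigr]_{j\le m}.
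\]
This operator depends linearly on $Y$.

\emph{Step 1: rotation.} Let $J$ be orthogonal and skew-symmetric. The vector $\varphi^t=(I\cos t+J\sin t)\varphi$ has the same law as $\varphi$, its derivative in $t$ is $J\varphi^t$, and $\varphi^\pi=-\varphi$. Since $\psi$ is odd, $2[\psi(\varphi_j)]_{j\le m}=-\int_0^\pi L_{\varphi^t}(J)\,dt$. Hence, for every such $J$,
\begin{equation}\label{rot}
\EE\bigl\|[\psi(\varphi_j)]_{j\le m}\bigr\|\le\tfrac\pi2\,\EE\|L_\varphi(J)\|.
\end{equation}

\emph{Step 2: passage to a Gaussian matrix.} Let $G$ be a standard Gaussian $m\times m$ matrix, independent of $\varphi$, and let $A=\frac12(G-G^\top)$. Then $\EE[G\mid A]=A$. By orthogonal invariance, $A$ has the law of $R(\bigoplus_i\lambda_iJ_2)R^\top$. Here $J_2$ is the planar rotation by $\pi/2$, the $\lambda_i\ge0$ are exchangeable, and $R$ is an independent Haar orthogonal matrix. Averaging over the $\lambda_i$ gives $\beta J$, where $\beta=\EE\lambda_1$ and $J=R(\bigoplus_iJ_2)R^\top$. Two applications of Jensen's inequality yield, for this random $J$,
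\begin{equation}\label{jen}
\beta\,\EE\|L_\varphi(J)\|\le\EE\|L_\varphi(A)\|\le\EE\|L_\varphi(G)\|.
\end{equation}
Computing the expected traces of $A^\top A$ and $(A^\top A)^2$ gives $\EE\lambda_1^2=\frac12(m-1)$ and $\EE\lambda_1^4=\frac14(m-1)(2m-1)$. By H\"older's inequality,
\[
\beta\ge\frac{(\EE\lambda_1^2)^{3/2}}{(\EE\lambda_1^4)^{1/2}}=\frac{m-1}{\sqrt{4m-2}}=\bigl(\tfrac12-o(1)\bigr)\sqrt n.
\]

\emph{Step 3: the Gaussian estimate.} Fix $\varphi$, and put $d_j=\psi'(\varphi_j)$. Thus $0\le d_j\le1$ and $d_j^2\le\varphi_j^2/256$. The operator $X=L_\varphi(G)$ has independent columns $d_j\sum_{i\le m}G_{ji}\varphi_i$. They lie in a fixed space of dimension at most $n^2$.

The covariance of the $j$th column is $d_jPd_j$, where $P$ is the orthogonal projection onto $\spn\{\varphi_1,\dots,\varphi_m\}$ and $d_j$ acts by multiplication. So the covariance of the entries of $X$ has norm at most $1$. The matrix $\EE X^*X$ is diagonal, with entries at most $n\int d_j^2\,d\mu\le n/256$. Moreover,
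\[
\EE XX^*=\sum_jd_jPd_j\le\sum_jd_j^2\le\frac n{256}.
\]
By \eqref{bbh}, $\EE\|X\|\le\frac18\sqrt n+Cn^{1/4}(\log n)^{3/4}$, uniformly in $\varphi$ and $F$.

Together with \eqref{rot} and \eqref{jen}, this gives $\EE\|[\psi(\varphi_j)]_{j\le m}\|\le\pi/8+o(1)$, where the error depends only on $n$. If $n$ is odd, one column remains. At each point, $\varphi_n$ is a coordinate of a uniform vector on the sphere of radius $\sqrt n$ in $\R^n$. Hence $\EE\varphi_n^4\le3$ and $\EE\|\psi(\varphi_n)\|\le\sqrt3/32$. Since $\pi/8+\sqrt3/32<0.45$, inequality \eqref{aim} holds for all $n\ge n_0$, with $n_0$ absolute.\qed

\end{document}
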